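# Growth rates of Farkas multipliers and a strict degree hierarchy for convex polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The Farkas lemma of Jeyakumar, Lee and Linh for convex polynomial inequalities needs no constraint qualification, but its multipliers may diverge as its tolerance $\epsilon$ tends to zero. We determine the possible rates. Consider a feasible convex minimax program with finite value and polynomial data of degree at most $d$. We show that the gain from relaxing its constraints by $\delta\ge0$ is described, at all scales and up to constant factors, by maxima and minima of roots $\delta_i^{1/\kappa}$, where each $\kappa$ is a product of even integers not exceeding $d$. We also find the best Hölder error bound exponent on bounded sets for every feasible convex polynomial system, and list the values that occur. Finally, let $1<p<\infty$ and $n\ge2$. The $\ell_p$ ball in $\mathbb R^n$ is a projection of a convex polynomial system of degree at most $d$ exactly when $p$ is such a product. For the Schatten $p$-ball of symmetric $n\times n$ matrices, the condition is that $p$ be even and at most $d$. Thus auxiliary variables cannot in general lower the degree of convex polynomial constraints.

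**Keywords** Farkas' lemma · Convex polynomials · Approximate multipliers · Error bounds · Extended formulations · Minimax DC optimization

## 1 Introduction

Our starting point is the minimax difference of convex (DC) program

$$(\mathrm P)\qquad \inf_{x\in K}\Big\{\max_{j=1,\dots,l}f_j(x)-h(x)\Big\},\qquad K=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m\}\ne\emptyset,$$

with convex polynomials $f_j,g_i$ and a real-valued convex function $h$. Jeyakumar, Lee and Linh [10, Theorem 3.1] proved that $\inf(\mathrm P)\ge0$ if and only if, for all $u\in\operatorname{dom}h^*$ and $\epsilon>0$, there are $\lambda\in\mathbb R^m_+$ and $\mu$ in the simplex $\Delta$ with

$$\sum_j\mu_jf_j+\sum_i\lambda_ig_i+h^*(u)-\langle u,\cdot\rangle+\epsilon\ge0\quad\text{on }\mathbb R^n.\tag{1}$$

For quadratic data, (1) is a linear matrix inequality.

The multipliers need not stay bounded. In [10, Example 3.2] they grow like $1/\epsilon$. Which other rates are possible? Can the best multipliers grow like $\epsilon^{-2}$ or $\epsilon^{-1/2}$, or can the growth of one be traded continuously against that of another? Both rates and such trade-offs turn out to be impossible. The admissible exponents are governed by the set

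$$M_d=\{a_1a_2\cdots a_s:\ s\ge0,\ a_k\in\{2,4,\dots,d\}\},$$

where the even integer $d$ bounds the degrees and the empty product is $1$. Since $M_d$ does not depend on the number of variables, it also restricts what can be modelled with auxiliary variables.

Our results are of three kinds.

(i) We classify, up to constant factors, the functions that measure how the value of a feasible, bounded convex polynomial program improves when its constraints are relaxed by independent amounts, small or large. It follows that, for fixed $u$, the multipliers have *finitely many minimal growth profiles*, with entries of the form $\epsilon^{1-\kappa}$, $\kappa\in M_d$. The proof uses a global version of a local normal form of Schulz [13]. It then replaces sums by their dominant terms, an idea familiar from tropical convexity (see [1]).

(ii) We determine the *best* Hölder error bound exponent, on bounded sets, of each feasible system. Wang and Pang [15] obtained exponents of the form $2^{-k}$ for convex quadratic systems. Yi, Li and Pong [16] recently showed that $d^{-\min\{m,n\}}$ is valid in degree $d$, answering a question of Borwein, Li and Yao [5], and that $d^{-n}$ is tight in the worst case. We show that the best exponent is always $1/\kappa^*$, where $\kappa^*$ is a product of at most $\min\{m,n\}$ even integers not exceeding $d$, and that all these products occur. For fixed $d$, rational data and a given rational feasible point, $\kappa^*$ is computable in polynomial time.

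(iii) For $1<p<\infty$, we decide which $\ell_p$ balls and Schatten $p$-balls can be described in degree $d$ with auxiliary variables. As a result, *for every even $d\ge4$ there is one convex polynomial inequality of degree $d$ in three variables with no such description of lower degree, of any size*. So the polynomial theory of [10] cannot be reduced to its quadratic case in this way. By contrast, every $\ell_p$ ball with rational $p$ is second-order cone representable [4]. Del Pia and Poskin [7] characterized representability by one convex quadratic inequality together with linear ones. Fawzi [8] and Averkov [2] obtained analogous separations for the block size of semidefinite representations.

Section 2 compares convex polynomials with sums of even powers. Section 3 contains the classification. Section 4 treats multipliers, error bounds and the dual of (P). Section 5 deals with trust regions and uncertainty sets.

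## 2 Preliminaries

Throughout, $d\ge2$ is even, and a convex polynomial is convex on the whole space. For nonnegative functions, $\phi\lesssim\psi$ means $\phi\le C\psi$ for a constant $C$, and $\phi\asymp\psi$ means $\phi\lesssim\psi\lesssim\phi$. Constants $c,C>0$ may depend on the problem data.

We use three known results.

- A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there [3].
- The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints (Hoffman's bound [9]).
- For a finite convex–concave function, minimization over $\mathbb R^n$ and maximization over a compact convex set can be interchanged [12, Corollary 37.3.2].

**Lemma 2.1** *Let $D\ge0$ be a convex polynomial with $D(0)=0$. Its zero set $Z$ is a linear subspace, and $D(x+z)=D(x)$ for all $x$ and all $z\in Z$.*

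*Proof* If $z\in Z$, then $D$ vanishes on the segment $[0,z]$, hence on the line $\mathbb Rz$. As $Z$ is convex, it is a subspace. A finite convex function that is constant on a line is constant on every parallel line. □

Near the origin, the next estimate follows from the normal form in [13]. We need it on the whole space. A global quadratic lower bound for convex polynomials is given in [14].

**Lemma 2.2** *Let $D\ge0$ be a convex polynomial with $D(0)=0$. There are finitely many linear forms $L_k$ and even integers $2\le a_k\le\deg D$ such that*

$$D(x)\asymp\sum_kL_k(x)^{a_k}\quad\text{on }\mathbb R^n.$$

*Proof* By Lemma 2.1 we may pass to the quotient by $Z$ and assume that $D>0$ off the origin. For $e\ne0$, let $a(e)$ and $b(e)$ be the lowest and highest powers of $s$ in $D(se)$. Both are even, and $2\le a(e)\le b(e)\le\deg D$.

Since $D(x+y)\le\frac12D(2x)+\frac12D(2y)$, the sets $\{e:a(e)\ge j\}\cup\{0\}$ and $\{e:b(e)\le j\}\cup\{0\}$ are subspaces. They form two flags. As for any two flags, there is a basis $e_1,\dots,e_n$ such that each of these subspaces is spanned by basis vectors. Put $a_k=a(e_k)$ and $b_k=b(e_k)$, and let $y_k$ be the coordinates in this basis.

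For $t>0$ set

$$D_t(y)=t^{-1}D\Big(\sum_kt^{1/a_k}y_ke_k\Big)\le\frac1{nt}\sum_kD\big(nt^{1/a_k}y_ke_k\big).$$

These polynomials are pointwise bounded as $t\downarrow0$, so their coefficients are bounded. Each coefficient is a constant times a power of $t$. Hence $D_t$ converges coefficientwise to a nonnegative convex polynomial $Q$, and $Q(t^{1/a_1}y_1,\dots,t^{1/a_n}y_n)=tQ(y)$.

The zero set of $Q$ is a subspace invariant under these diagonal maps. If it were nonzero, it would contain a vector $y\ne0$ supported on indices with a common value $a_k=a$. Then $e=\sum_ky_ke_k$ would satisfy $a(e)>a$, contrary to the choice of basis. So $Q>0$ on the compact set $\{\sum_ky_k^{a_k}=1\}$. Uniform convergence on this set gives $D\asymp\sum_ky_k^{a_k}$ near the origin.

The same argument, with $b_k$ in place of $a_k$ and $t\to\infty$, gives $D\asymp\sum_ky_k^{b_k}$ outside a bounded set. Since $a_k\le b_k$, we have $D\asymp\sum_k(y_k^{a_k}+y_k^{b_k})$ near the origin and near infinity. On the compact region in between, both sides are continuous and positive. □

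**Lemma 2.3** *Let $g$ be a convex polynomial with $g(0)\le0$. Write $g=g(0)+\langle\nabla g(0),\cdot\rangle+D$, and obtain $\tilde g$ by replacing $D$ with the sum of powers $P$ from Lemma 2.2. For all sufficiently small $\theta>0$,*

$$g(\theta x)\le\theta\tilde g(x)\quad\text{and}\quad\tilde g(\theta x)\le\theta g(x)\qquad(x\in\mathbb R^n).$$

*Proof* For $\theta\le1$ we have $g(0)\le\theta g(0)$, $D(\theta x)\le C\theta^2P(x)$ and $P(\theta x)\le C\theta^2D(x)$. It suffices that $C\theta\le1$. □

## 3 Perturbation functions of convex polynomial programs

Let $F=\max_jf_j$ and $v(\delta)=\inf\{F(x):g_i(x)\le\delta_i,\ i=1,\dots,m\}$. For $l=1$, the epigraph of $v$ is the set $\Omega$ whose closedness underlies the results of [10]. When $v(0)$ is finite, define the *gain function*

$$w(\delta)=v(0)-v(\delta),\qquad\delta\in\mathbb R^m_+.$$

A *profile* is a pair $(I,\kappa)$ with $I\subseteq\{1,\dots,m\}$ and $\kappa\in(M_d)^I$. A *root function* is a function

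$$\rho(\delta)=\max_{(I,\kappa)\in\mathcal A}\ \min_{i\in I}\ \delta_i^{1/\kappa_i},$$

where $\mathcal A$ is a finite set of profiles with $I\ne\emptyset$. An empty maximum is $0$.

**Theorem 3.1** (Classification of gain functions)

(i) *Let $f_j,g_i$ be convex polynomials of degree at most $d$, with $K\ne\emptyset$ and $v(0)$ finite. There are root functions $\rho_0,\rho_\infty$ such that $\rho_\infty$ vanishes wherever $\rho_0$ does, and*

$$w\asymp\min\{1,\rho_0\}\cdot\max\{1,\rho_\infty\}\quad\text{on }\mathbb R^m_+.\tag{2}$$

*They can be chosen so that, in addition, $w\lesssim\rho_0$ on $\mathbb R^m_+$.*

(ii) *Conversely, let $\rho_0,\rho_\infty$ be root functions such that $\rho_\infty$ vanishes wherever $\rho_0$ does. Then* (2) *holds for some program with a linear objective and convex polynomial constraints of degree at most $d$, of which the first $m$ are relaxed and the others are kept fixed.*

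*Proof* (i) *Step 1: reduction to a polyhedral cone.* The value $v(0)$ is attained, by [3] applied to the epigraph formulation. After translations, $x=0$ is optimal and $v(0)=0$. Then $f_j(0)\le0$, $g_i(0)\le0$ and

$$w(\delta)=\sup\{\gamma\ge0:\ \exists x,\ f_j(x)\le-\gamma\ \ \forall j,\ \ g_i(x)\le\delta_i\ \ \forall i\}.$$

By Lemma 2.3, replacing the data with $\tilde f_j,\tilde g_i$ changes $w$ by at most a constant factor. We make this replacement.

List all the power terms as $L_k^{a_k}$, $k=1,\dots,q$, and let $U_j$ and $V_i$ index those belonging to $f_j$ and $g_i$. Let $\mathcal C$ be the set of nonnegative vectors $z=(\gamma,\eta_0,\dots,\eta_m,s,t)$, with $s,t\in\mathbb R^q$, for which some $x$ satisfies

$$\begin{aligned}
f_j(0)\eta_0+\langle\nabla f_j(0),x\rangle+\textstyle\sum_{k\in U_j}t_k&\le-\gamma&&\text{for all }j,\\
g_i(0)\eta_0+\langle\nabla g_i(0),x\rangle+\textstyle\sum_{k\in V_i}t_k&\le\eta_i&&\text{for all }i,\\
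|L_k(x)|&\le s_k&&\text{for all }k.
\end{aligned}$$

This is a polyhedral cone, so it has a finite set $\mathcal G$ of nonnegative generators. We regard $\gamma,\eta_i,s_k,t_k$ as coordinate functions and put $\delta_0=1$. Then $w(\delta)$ is the supremum of $\gamma(z)$ over all $z\in\mathcal C$ with

$$\eta_i(z)\le\delta_i\quad(0\le i\le m),\qquad s_k(z)^{a_k}\le t_k(z)\quad(1\le k\le q).\tag{3}$$

*Step 2: the root functions.* A *plan* is a labelled directed graph on a subset $N\subseteq\mathcal G$, with loops and parallel arcs allowed, that has the following properties.

- It has a root $b_0$ with $\gamma(b_0)>0$, from which every vertex can be reached.
- For each $b\in N$ and each $k$ with $s_k(b)>0$, it has one arc, labelled $a_k$, from $b$ to some $b'\in N$ with $t_k(b')>0$. It has no other arcs.

There are finitely many plans. The weight of a walk is the product of its labels, so it lies in $M_d$. Let $\alpha(b)$ be the least weight of a walk from $b_0$ to $b$. Attach to the plan the profile

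$$I=\{i\ge1:\eta_i(b)>0\text{ for some }b\in N\},\qquad\kappa_i=\min\{\alpha(b):b\in N,\ \eta_i(b)>0\}.$$

Call the plan *scalable* if it has no directed cycle and $\eta_0$ vanishes on $N$. In that case let $\beta(b)$ be the largest weight of a walk from $b_0$ to $b$, and put $\kappa_i'=\max\{\beta(b):b\in N,\ \eta_i(b)>0\}$ for $i\in I$.

Let $\rho_0$ be given by the profiles $(I,\kappa)$ of all plans, and $\rho_\infty$ by the profiles $(I,\kappa')$ of scalable plans. Step 3 shows that $I\neq\emptyset$ for every plan. By construction, $\rho_\infty$ vanishes wherever $\rho_0$ does.

*Step 3: lower bounds.* Fix a plan, and let $0<\tau\le1$ satisfy $\tau^{\kappa_i}\le\delta_i$ for $i\in I$. Put

$$z=\theta\sum_{b\in N}\tau^{\alpha(b)}b.$$

Then $\eta_i(z)\le C\theta\delta_i$ for $0\le i\le m$. If $s_k(z)>0$, choose $b\in N$ with $s_k(b)>0$ and least $\alpha(b)$. The corresponding arc ends at a vertex $b'$ with $\alpha(b')\le a_k\alpha(b)$. Hence

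$$s_k(z)\le C\theta\tau^{\alpha(b)},\qquad t_k(z)\ge c\theta\tau^{a_k\alpha(b)}.$$

Since $a_k\ge2$, condition (3) holds for a small $\theta>0$ independent of $\tau$ and $\delta$. Thus $w(\delta)\gtrsim\tau$. As $w(0)=0$, this forces $I\ne\emptyset$, and it gives $w\gtrsim\min\{1,\rho_0\}$.

Now let the plan be scalable, and let $\tau\ge1$ satisfy $\tau^{\kappa'_i}\le\delta_i$ for $i\in I$. Use $z=\theta\sum_b\tau^{\beta(b)}b$. The same estimates hold, because $\eta_0(z)=0$ and $\beta(b')\ge a_k\beta(b)$; this time $b$ is chosen with largest $\beta(b)$. So $w\gtrsim\rho_\infty$ wherever $\rho_\infty\ge1$.

*Step 4: upper bounds.* Let $z=\sum_{b\in\mathcal G}\xi_bb$, with $\xi\ge0$, satisfy (3) and $\gamma(z)>0$. All generators are nonnegative, so each coordinate of $z$ is comparable to the largest $\xi_b$ that contributes to it. Hence there is $c\in(0,1]$, depending only on $\mathcal G$ and $d$, such that:

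- some $b_0$ has $\gamma(b_0)>0$ and $\xi_{b_0}\ge c\,\gamma(z)$;
- if $\xi_b>0$ and $s_k(b)>0$, some $b'$ has $t_k(b')>0$ and $\xi_{b'}\ge c\,\xi_b^{a_k}$;
- if $\eta_i(b)>0$, then $c\,\xi_b\le\delta_i$.

Starting from $b_0$ and following these choices, we obtain a plan. Along each of its arcs, $c\xi_{b'}\ge(c\xi_b)^{a_k}$. Put $\tau=c\xi_{b_0}\ge c^2\gamma(z)$. Then

$$c\,\xi_b\ge\tau^\omega\quad\text{whenever a walk of weight $\omega$ leads from $b_0$ to $b$}.\tag{4}$$

It follows that $\tau^{\kappa_i}\le\delta_i$ for $i\in I$. So $\tau\le\rho_0(\delta)$, which proves $w\lesssim\rho_0$.

Suppose that $\tau>1$. By (4) the weights of walks from $b_0$ are bounded, so there is no directed cycle. Moreover $c\xi_b>1=\delta_0$ for $b\in N$, so $\eta_0$ vanishes on $N$. The plan is therefore scalable, and (4) gives $\tau\le\rho_\infty(\delta)$. Thus $w\lesssim\max\{1,\rho_\infty\}$.

We have shown that $\min\{1,w\}\asymp\min\{1,\rho_0\}$ and $\max\{1,w\}\asymp\max\{1,\rho_\infty\}$. Multiplying these gives (2).

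(ii) For $y\ge0$ and $\kappa=a_1\cdots a_s\in M_d$, the inequality $y^\kappa\le t$ is equivalent to the solvability of

$$y^{a_1}\le y_1,\quad y_1^{a_2}\le y_2,\quad\dots,\quad y_s\le t.\tag{5}$$

Take $t_i\le0$, $i=1,\dots,m$, as the constraints to be relaxed. For each profile $(I,\kappa)$ of $\rho_0$, add a variable $y$ with $0\le y\le1$ and $y^{\kappa_i}\le t_i$ for $i\in I$. For each profile of $\rho_\infty$, add a variable $y$ with $0\le y\le t_i$ and $y^{\kappa_i}\le t_i$ for $i\in I$. Express the powers by (5), and maximize the sum of these variables $y$.

The variables of the first kind contribute an amount comparable to $\min\{1,\rho_0\}$. A variable of the second kind contributes $\min_{i\in I}\delta_i^{1/\kappa_i}$ if $\min_{i\in I}\delta_i\ge1$, and $\min_{i\in I}\delta_i$ otherwise.

Apply the hypothesis at the indicator vector of such a set $I$. It shows that $I$ contains the index set of a profile of $\rho_0$. Hence $\rho_0(\delta)\ge\min\{1,\min_{i\in I}\delta_i\}$. If $\rho_\infty(\delta)<1$, the total is therefore comparable to $\min\{1,\rho_0(\delta)\}$. Otherwise $\rho_0(\delta)\ge1$, and the total is comparable to $\rho_\infty(\delta)$. □

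Convex semialgebraic constraints need not obey the theorem.

**Example 3.1** (Failure for a second-order cone constraint) Minimize $-x_3$ subject to

$$x_1\le0,\qquad x_2\le0,\qquad\sqrt{4x_3^2+(x_1-x_2)^2}-x_1-x_2\le0.$$

Here $w(\delta_1,\delta_2,0)=\sqrt{\delta_1\delta_2}$, so $w(t,t^2,0)=t^{3/2}$. For $0<t<1$, a root function restricted to this curve is $0$, $t^{1/\kappa}$ or $t^{2/\kappa}$ with $\kappa$ an integer. So (2) fails. □

## 4 Multipliers and error bounds

### 4.1 Growth of multipliers

Call $\lambda\in\mathbb R^m_+$ an *$\epsilon$-multiplier* for a convex function $F$ if

$$F+\sum_i\lambda_ig_i\ge\inf_KF-\epsilon\quad\text{on }\mathbb R^n.$$

To recover (1), take $F=\max_jf_j+h^*(u)-\langle u,\cdot\rangle$. If $\inf_KF>0$, a single $\lambda$ serves in (1) for every $\epsilon$. In the critical case $\inf_KF=0$, the minimax theorem shows that the vectors $\lambda$ admissible in (1) are exactly the $\epsilon$-multipliers.

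**Theorem 4.1** (Finitely many growth profiles) *Under the assumptions of Theorem* 3.1(i), *there are a finite nonempty set $\mathcal B$ of profiles and constants $c,C>0$ such that the following hold for all small $\epsilon>0$.*

(i) *For each $(J,\kappa)\in\mathcal B$, some $\epsilon$-multiplier vanishes outside $J$ and satisfies $\lambda_i\le C\epsilon^{1-\kappa_i}$ for $i\in J$.*

(ii) *For each $\epsilon$-multiplier $\lambda$, some $(J,\kappa)\in\mathcal B$ satisfies $\lambda_i\ge c\,\epsilon^{1-\kappa_i}$ for all $i\in J$.*

*In particular, the least norm of an $\epsilon$-multiplier is either bounded or of exact order $\epsilon^{-k}$, where $k$ is odd and $k+1\in M_d$.*

*Proof* By distributivity,

$$\rho_0(\delta)=\min_\Gamma\max_{(i,a)\in\Gamma}\delta_i^{1/a},$$

where $\Gamma$ runs over finitely many finite sets of pairs $(i,a)$ with $a\in M_d$. If $\rho_0=0$, take only $\Gamma=\emptyset$. For each $\Gamma$, let $J$ be the set of indices that occur in it, and let $\kappa_i$ be the largest $a$ paired with $i$. These profiles form $\mathcal B$.

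(i) We have $w\lesssim\rho_0$, and $y\le\epsilon+\epsilon^{1-a}y^a$ for $y\ge0$. So for $\epsilon\le1$,

$$w(\delta)\le\epsilon+\langle\Lambda,\delta\rangle\quad\text{on }\mathbb R^m_+,$$

where $\Lambda_i=C\epsilon^{1-\kappa_i}$ on $J$ and $\Lambda_i=0$ elsewhere. Taking $\delta_i=\max\{0,g_i(x)\}$ gives

$$F(x)+\max_{0\le\lambda\le\Lambda}\sum_i\lambda_ig_i(x)\ge v(0)-\epsilon\quad\text{for all }x.$$

The minimax theorem supplies the multiplier.

(ii) An $\epsilon$-multiplier satisfies $w(\delta)\le\epsilon+\langle\lambda,\delta\rangle$. By (2), there is a constant $A$ such that, for small $\epsilon$, the inequality $\rho_0(\delta)\ge A\epsilon$ implies $w(\delta)\ge3\epsilon$.

Suppose that every profile in $\mathcal B$ has an index $i$ with $\lambda_i<c\,\epsilon^{1-\kappa_i}$. Start from $\delta=0$ and, for each profile, add $(A\epsilon)^{\kappa_i}$ to that coordinate. Then $\rho_0(\delta)\ge A\epsilon$, while $\langle\lambda,\delta\rangle\le\epsilon$ if $c$ is small enough in terms of $A$ and $\mathcal B$. This gives $3\epsilon\le2\epsilon$, a contradiction. □

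### 4.2 The exact exponent of a constraint system

Put $r(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. Translate a chosen point of $K$ to the origin. For each constraint active there, write $g_i=G_i+D_i$ with $G_i=\langle\nabla g_i(0),\cdot\rangle$, and let $D_i\asymp\sum_kL_{ik}^{a_{ik}}$ as in Lemma 2.2.

Define polyhedral cones $T_1\supseteq T_2\supseteq\cdots$ and numbers $\sigma_i\in\{1,2,\dots\}\cup\{\infty\}$ by

$$\begin{aligned}
T_\tau&=\{e:\ G_i(e)\le0\text{ for all active }i,\ \ L_{ik}(e)=0\text{ whenever }a_{ik}\sigma_i\le\tau\},\\
\sigma_i&=\inf\{\tau:G_i\text{ vanishes on }T_\tau\}.
\end{aligned}$$

The recursion is well defined, because $T_\tau$ depends only on cones of index at most $\tau/2$. It resembles facial reduction [6], with each equation entering at a time set by its order of vanishing. The cones stabilize at some $T_\infty$. Let $\kappa^*$ be the least $\tau$ with $T_\tau=T_\infty$.

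**Theorem 4.2** (Exact error bound exponent) *Let $g_i$ be convex polynomials of degree at most $d_i$, and let $K\ne\emptyset$.*

(i) *On every bounded set, $\operatorname{dist}(x,K)\lesssim r(x)^{1/\kappa^*}$. No exponent in $(1/\kappa^*,1]$ is valid on a neighbourhood of any point of $K$. In particular, $\kappa^*$ does not depend on the chosen point.*

(ii) *We have $\kappa^*=\prod_{i\in I}a_i$ for some $I\subseteq\{1,\dots,m\}$ with $|I|\le n$ and some even integers $2\le a_i\le d_i$. For given $n,d_1,\dots,d_m$, every such product occurs.*

(iii) *Every real-valued convex $F$ that attains its minimum on $K$ has $\epsilon$-multipliers of norm $O(\epsilon^{1-\kappa^*})$ as $\epsilon\downarrow0$. If $\kappa^*>1$, this order is necessary for some linear $F$.*

(iv) *For a fixed degree bound, $\kappa^*$ can be computed in polynomial time from rational data and a rational point of $K$.*

*Proof* Call $\tau\ge2$ a *jump* if $T_\tau\ne T_{\tau-1}$.

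(i) We first show by induction on $\tau$ that

$$\operatorname{dist}(x,T_\tau)\lesssim r(x)+r(x)^{1/\tau}\quad\text{on }\mathbb R^n.\tag{6}$$

For active $i$ we have $G_i\le g_i\le r$. If $a_{ik}\sigma_i\le\tau$, the induction hypothesis for $T_{\sigma_i}$ gives

$$L_{ik}^{a_{ik}}\lesssim D_i\le r+|G_i|\lesssim r+r^{1/\sigma_i}.$$

So $|L_{ik}|\lesssim r+r^{1/\tau}$, and Hoffman's bound gives (6).

Let $E$ be the common kernel of all $G_i$ and $L_{ik}$ with $\sigma_i<\infty$. Then $K\subseteq T_\infty=T_1\cap E$, and the constraints with $\sigma_i<\infty$ vanish on $E$. If $e$ lies in the relative interior of $T_\infty$, then $G_i(e)<0$ for every other active constraint. So all remaining constraints, active or not, are negative at $x_0=\theta e$ for small $\theta>0$. In particular, $T_\infty$ is the tangent cone of $K$ at the origin.

Fix such a point $x_0$, at which the remaining constraints are at most $-c$. If $x'$ is the orthogonal projection of $x$ onto $E$, then

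$$\frac{c\,x'+r(x')\,x_0}{c+r(x')}\in K.$$

On a bounded set $r$ is Lipschitz, so (6) gives

$$\operatorname{dist}(x,K)\lesssim\|x-x'\|+r(x')\lesssim\|x-x'\|+r(x)\lesssim r(x)^{1/\kappa^*}.$$

For optimality, suppose that $\kappa^*>1$. Let $\tau_0=1$, and let $\tau_1<\dots<\tau_s=\kappa^*$ be the jumps. Choose $e_j$ in the relative interior of $T_{\tau_j}$. Since $T_{\tau_{s-1}}\not\subseteq E$, we can take $e_{s-1}\notin E$. For $0<t\le1$ put

$$x(t)=\theta\Big(\sum_{j=0}^{s-1}t^{1/\tau_{j+1}}e_j+t^{1/\kappa^*}e_s\Big).$$

We bound each active constraint at this point.

Let $\sigma_i<\infty$. If $L_{ik}(e_j)\ne0$, then $j<s$ and $\tau_{j+1}\le a_{ik}\sigma_i$. Hence $D_i(x(t))\le C\theta^2t^{1/\sigma_i}$. If $\sigma_i=1$, this gives $g_i(x(t))\le C\theta^2t$. Otherwise $\sigma_i$ is a jump $\tau_j$, so $G_i(e_{j-1})<0$ and $G_i(x(t))\le-c\theta t^{1/\sigma_i}$.

Let $\sigma_i=\infty$. Then $G_i(x(t))\le-c\theta t^{1/\kappa^*}$ and $D_i(x(t))\le C\theta^2t^{2/\kappa^*}$.

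Inactive constraints remain negative for small $\theta$. So for a small fixed $\theta$, and as $t\downarrow0$,

$$x(t)\to0,\qquad r(x(t))\le t,\qquad\operatorname{dist}(x(t),K)\ge\operatorname{dist}(x(t),E)\gtrsim t^{1/\kappa^*}.\tag{7}$$

Thus the exponent computed at any point of $K$ is valid on all bounded sets and is the best exponent in $(0,1]$ near that point. It is therefore the same for all points.

(ii) Every jump has the form $a_{ik}\sigma_i$, and every finite $\sigma_i>1$ is a jump. Starting from $\kappa^*$ and factoring repeatedly, we reach $1$. The values $\sigma_i$ decrease strictly along the way, so the constraints used are distinct. Each jump adds a linear equation independent of the earlier ones, so there are at most $n$ jumps.

Conversely, the system $x_1^{a_1}\le0$, $x_j^{a_j}\le x_{j-1}$ for $2\le j\le s$, has $\sigma_j=a_1\cdots a_{j-1}$ and $\kappa^*=a_1\cdots a_s$. Unused constraints can be taken to be $-1\le0$.

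(iii) Place the origin at a minimizer. Some $\zeta\in\partial F(0)$ is nonnegative on $K$, hence on $T_\infty$. By (6), for $\epsilon\le1$,

$$F(x)-F(0)\ge-\|\zeta\|\operatorname{dist}(x,T_\infty)\ge-\epsilon-C\epsilon^{1-\kappa^*}r(x).$$

The minimax theorem gives an $\epsilon$-multiplier with $\|\lambda\|_1\le C\epsilon^{1-\kappa^*}$.

If $\kappa^*>1$, take a linear $F$ that vanishes on $E$ and has $F(e_{s-1})<0$. Evaluating at the points $x(t)$ in (7), we find that every $\epsilon$-multiplier satisfies

$$c\,t^{1/\kappa^*}\le\epsilon+t\|\lambda\|_1\quad\text{for all small }t>0.\tag{8}$$

Now take $t=(2\epsilon/c)^{\kappa^*}$.

(iv) The cones depend on the forms $L_{ik}$ only through the subspaces

$$N_i^j=\{e:L_{ik}(e)=0\text{ whenever }a_{ik}<j\}=\{e:D_i(te)=O(t^j)\text{ as }t\to0\},\qquad j=2,4,\dots$$

We have $N_i^2=\mathbb R^n$. On $N_i^j$, the homogeneous part $Q$ of degree $j$ of $D_i$ is the limit of $t^{-j}D_i(t\,\cdot)$, so it is convex and nonnegative. Its zero set is $N_i^{j+2}$. By Lemma 2.1, this consists of the $e\in N_i^j$ whose directional derivative $\partial_eQ$ vanishes identically on $N_i^j$. So a bounded number of rounds of rational linear algebra yields all these subspaces.

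The cone can change only at the times $a\sigma_i$, with $a$ even and $a\le d_i$. Process these times in increasing order. At each of them, linear programming decides whether the cone has changed and which $G_i$ vanish on it. □

The proof also shows that the normal cone qualification of [10, Theorem 4.2] holds exactly when $\kappa^*=1$, since it says that $T_1$ is the tangent cone. It can therefore be tested as in (iv). Its connection with Lipschitz error bounds is classical [11].

**Example 4.1** (The multipliers of [10, Example 3.2]) The constraints are $(x_1-1)^2+x_2^2\le1$, $x_1\le0$ and $x_1+x_2\le0$. We find $T_1=\{0\}\times(-\infty,0]$, $\sigma_1=\sigma_2=1$ and $T_2=\{0\}$. Hence $\kappa^*=2$, and $1/\epsilon$ is the exact worst-case growth for these constraints. □

We now return to (P). Let $(\mathrm D_R)$ be the dual problem of [10] with bounded multipliers:

$$\operatorname{val}(\mathrm D_R)=\inf_{u\in\operatorname{dom}h^*}\ \sup_{\substack{\mu\in\Delta,\ \lambda\ge0\\ \|\lambda\|_1\le R}}\ \inf_x\Big\{\sum_j\mu_jf_j(x)+\sum_i\lambda_ig_i(x)+h^*(u)-\langle u,x\rangle\Big\}.$$

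**Corollary 4.1** (Rate of closing the duality gap) *Let $K$ be nonempty and bounded, and let $h$ be Lipschitz on $\mathbb R^n$. If $\kappa^*=1$, then $\operatorname{val}(\mathrm D_R)=\inf(\mathrm P)$ for large $R$. Otherwise*

$$0\le\inf(\mathrm P)-\operatorname{val}(\mathrm D_R)=O\big(R^{-1/(\kappa^*-1)}\big)\quad\text{as }R\to\infty,$$

*and this order is attained by a linear objective with $h=0$.*

*Proof* Put $\Phi=\max_jf_j-h$. The minimax theorem and $h=h^{**}$ give $\operatorname{val}(\mathrm D_R)=\inf_x\{\Phi(x)+R\,r(x)\}$.

Since $K$ is bounded, the convex function $r$ grows at least linearly at infinity. So Theorem 4.2(i) gives $\operatorname{dist}(\cdot,K)\lesssim r+r^{1/\kappa^*}$ on $\mathbb R^n$. The subgradients of $\max_jf_j$ on $K$ are bounded and $h$ is Lipschitz, so

$$\Phi\ge\inf(\mathrm P)-C\big(r+r^{1/\kappa^*}\big).$$

The gap is thus at most $\sup_{t\ge0}\{C(t+t^{1/\kappa^*})-Rt\}$, which gives the stated bounds. For the linear objective in (8), the gap is at least $c\,t^{1/\kappa^*}-Rt$ for all small $t$. Maximizing over $t$ proves sharpness. □

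## 5 Trust regions and uncertainty sets defined by norms

Call $S\subseteq\mathbb R^n$ *$d$-representable* if

$$S=\{x:\ \exists y,\ g_i(x,y)\le0,\ i=1,\dots,m\}$$

for convex polynomials $g_i$ of degree at most $d$. The numbers of constraints and auxiliary variables are finite but otherwise unrestricted. Affine sections of $d$-representable sets are $d$-representable.

**Theorem 5.1** ($\ell_p$ balls) *Let $1<p<\infty$ and $n\ge2$. The ball $\{x\in\mathbb R^n:\|x\|_p\le1\}$ is $d$-representable if and only if $p\in M_d$.*

*Proof* If $p\in M_d$, apply (5) to the inequalities $|x_i|^p\le t_i$, and add $\sum_it_i\le1$.

Conversely, take a representation, add the constraint $1-x_1\le0$, and minimize $-x_2$. Relaxing only the added constraint by a small $t>0$ gives the gain

$$(1-(1-t)^p)^{1/p}\asymp t^{1/p}.$$

By Theorem 3.1, this nonzero gain is comparable to $t^{1/\kappa}$ for some $\kappa\in M_d$. Hence $p=\kappa$. □

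For example, the $\ell_8$ ball is representable by convex quadratics, and the $\ell_6$ ball needs degree six. The $\ell_3$ and $\ell_{4/3}$ balls are not representable in any degree.

Exponents alone cannot separate all degrees, since $M_4=M_2$. The next result gives a second obstruction: flatness of order greater than $d$ can occur only for normals in finitely many hyperplanes.

**Theorem 5.2** (Normals at very flat points) *Let $S\subseteq\mathbb R^n$ be $d$-representable. There is a finite set $\mathcal Q$ of nonzero vectors with the following property. Suppose that $\langle\nu,\cdot\rangle$ attains its maximum over $S$ at $a$, and that some points $x_j\in S\setminus\{a\}$ satisfy*

$$x_j\to a,\qquad\langle\nu,a-x_j\rangle=o(\|x_j-a\|^d).$$

*Then $\nu$ is orthogonal to a member of $\mathcal Q$.*

*Proof* Write $S=\pi(K)$ with $\pi$ affine and $K=\{z:g_i(z)\le0\text{ for all }i\}$. Restrict to the affine hull of $K$, and discard the $g_i$ that vanish identically on it. Now $K$ has interior points and the $g_i$ are nonzero polynomials, so Slater's condition holds. Let $\pi_0$ be the linear part of $\pi$.

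For each index set $J$, let $N_J$ be the space of directions along which every $g_i$, $i\in J$, is constant. Form $\mathcal Q$ by choosing one nonzero vector from each nonzero space $\pi_0(N_J)$.

Given $\nu$ and $a$, take $z\in K$ with $\pi(z)=a$. By the Karush–Kuhn–Tucker conditions, there are a set $J$ of active constraints and numbers $\lambda_i>0$ such that

$$\langle\nu,\pi_0(e)\rangle=\sum_{i\in J}\lambda_iG_i(e)\quad\text{for all }e.\tag{9}$$

Here $g_i(z+e)=G_i(e)+D_i(e)$, with $G_i=\langle\nabla g_i(z),\cdot\rangle$. Let $L_{ik}$ be the forms given by Lemma 2.2 for $D_i$. By Lemma 2.1, $N_J$ is the common kernel of the $G_i$ and $L_{ik}$ with $i\in J$. So (9) shows that $\nu$ is orthogonal to $\pi_0(N_J)$. It remains to prove that this space is nonzero.

Write $x_j=\pi(z+e_j)$ with $z+e_j\in K$, and put $\epsilon_j=\langle\nu,a-x_j\rangle$. For $i\in J$, feasibility gives $0\le D_i(e_j)\le-G_i(e_j)$. By (9), both quantities are $O(\epsilon_j)$. Lemma 2.2, which applies even if the $e_j$ are unbounded, gives $L_{ik}(e_j)=O(\epsilon_j^{1/d})$. Hence $\operatorname{dist}(e_j,N_J)=O(\epsilon_j^{1/d})$.

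If $\pi_0(N_J)=\{0\}$, then $\|x_j-a\|=\|\pi_0(e_j)\|=O(\epsilon_j^{1/d})$, contrary to the hypothesis. □

The Schatten $p$-norm of a real symmetric matrix is the $\ell_p$ norm of its eigenvalues. The case $p=\infty$ is the spectral norm, which defines the constraint uncertainty sets in [10, Sect. 5].

**Theorem 5.3** (Schatten balls) *Let $1<p\le\infty$ and $n\ge2$. The unit ball of the Schatten $p$-norm on real symmetric $n\times n$ matrices is $d$-representable if and only if $p$ is an even integer and $p\le d$.*

*Proof* For even $p$, the ball is defined by the convex polynomial $\operatorname{tr}X^p-1$.

Conversely, suppose that the ball is $d$-representable. Taking a section, we may assume that $n=2$. If $p<\infty$, Theorem 5.1 applied to the diagonal matrices shows that $p$ is an even integer. It remains to exclude $d<p\le\infty$.

Let $y,y'$ be any orthonormal basis of $\mathbb R^2$. For the trace inner product, $\nu=yy^T$ is an outer normal to the ball at $a=yy^T$. For $0<s<1$, the ball contains

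$$X_s=(1-s^p)^{1/p}\,yy^T+s\,y'y'^T,$$

where the first coefficient is read as $1$ if $p=\infty$. As $s\downarrow0$, we have $\|X_s-a\|\asymp s$ and $\langle\nu,a-X_s\rangle=o(s^d)$.

By Theorem 5.2, there are finitely many nonzero symmetric matrices $Q$ such that every unit vector $y$ satisfies $y^TQy=0$ for one of them. This is impossible, since a nonzero quadratic form on $\mathbb R^2$ vanishes on at most two lines. □

**Corollary 5.1** (Strict degree hierarchy) *For every even $d\ge4$, the convex body*

$$\Big\{x\in\mathbb R^3:\ \Big(x_3+\sqrt{x_1^2+x_2^2}\Big)^d+\Big(x_3-\sqrt{x_1^2+x_2^2}\Big)^d\le1\Big\}$$

*is defined by one convex polynomial of degree $d$. It is not a projection of any set defined by finitely many convex polynomial inequalities of lower degree.*

*Proof* The left-hand side is $\operatorname{tr}X^d$ for $X=\begin{pmatrix}x_3+x_1&x_2\\x_2&x_3-x_1\end{pmatrix}$. A convex polynomial that is not affine has even degree, so Theorem 5.3 applies with degree bound $d-2$. □

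**Example 5.1** (A convex quartic with no convex quadratic reformulation) Take $d=4$ and rescale. The constraint

$$x_3^4+6x_3^2(x_1^2+x_2^2)+(x_1^2+x_2^2)^2\le1$$

is covered by the generalized Farkas lemma of [10]. No choice of auxiliary variables turns it into the convex quadratic constraints required by the S-procedure of [10, Theorem 3.2]. □
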